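# Mixed stable polynomial roots: closed formulas up to degree four, a randomized doubled-precision method for every degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mastronardi and Van Dooren proved that the roots of a quadratic can be computed in an element-wise mixed stable way. We extend this to complex polynomials of degree $n$, barring overflow and underflow. A randomized algorithm with a guaranteed output reaches a mixed error $O(n^4u)$, when this is below one, in expected polynomial time using doubled precision. Given a solver with tropical backward error $\varepsilon\ge u$, it reaches $O(n^3\varepsilon)$ with, on average, at most two calls and $O(n^2\log\log(1/u))$ further operations. For cubics and quartics we give short deterministic formulas that are mixed stable in working precision. Finally, a tropical backward error $\varepsilon$ implies a mixed error of order $\varepsilon^{1/\lfloor n/2\rfloor}$ for fixed $n$, and this exponent is sharp. Tropical stability therefore implies mixed stability exactly when $n\le3$.

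## 1 Introduction

We consider the computation of all roots of
$$p(x)=a_nx^n+\dots+a_1x+a_0,\qquad a_k\in\mathbb C,\quad a_n\ne0,$$
in floating point arithmetic with unit roundoff $u$. Already for $n=2$, the computed roots $\hat x_j$ cannot always be the exact roots of a polynomial whose coefficients have relative errors $O(u)$ [1]. The substitute proposed in [1] is **Element-wise Mixed Stability (EMS)** with error $\Delta$:
$$a_n\prod_{j=1}^n(x-\tilde x_j)=\sum_{k=0}^n\tilde a_kx^k,\qquad |\hat x_j-\tilde x_j|\le\Delta|\tilde x_j|,\qquad|\tilde a_k-a_k|\le\Delta|a_k|.$$
One nearby polynomial must account for all the roots. We allow it to be complex, even when $p$ is real.

A second notion is due to Tisseur and Van Barel [2]. For $f=\sum f_kx^k$ put $\|f\|_r=\max_k|f_k|r^k$, and write
$$g\approx_\varepsilon f\quad\text{if}\quad\|g-f\|_r\le\varepsilon\|f\|_r\ \text{ for all }r>0.$$
Then min-max or **Tropical Backward Stability (TBS)** with error $\varepsilon$ means
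$$a_n\prod_j(x-\hat x_j)\approx_\varepsilon p.$$
Each coefficient error is thus measured against the Newton polygon of $p$. When no error is specified for EMS or TBS, we mean $O(u)$.

The main theorem of [1] gives an EMS algorithm for $n=2$. For general $n$, a TBS algorithm is given in [2], under an assumption on the QZ iteration. Telen, Timme and Van Barel [3] showed that TBS implies EMS for quadratics. For higher degrees they needed two terms of $p$ to dominate at every root, and gave numerical evidence that this hypothesis is unnecessary. There are careful cubic and quartic solvers [4, 5], but we know of no EMS proof for them.

EMS also follows from full relative accuracy of the roots, which Kahan [6] obtains for quadratics by simulating extra precision. In degree $n$ this route is expensive: the example $(x-1)^n-\varepsilon$ shows that a backward stable solver needs $n$-fold precision.

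We prove three results.

1. For every degree, $2\log_2(1/\Delta)+O(\log n)$ bits suffice for EMS with error $\Delta$. The algorithm is randomized, but only its running time is uncertain (Theorem 1).
2. For $n\le4$, suitably arranged classical formulas are EMS without randomization or extra precision (Theorem 2).
3. For fixed $n$, we find the exact order of the TBS error that guarantees EMS. In particular, the implication suggested in [3] is true for $n=3$ and false for every $n\ge4$ (Theorem 3).

We use the standard model [7], without overflow or underflow. Real and complex operations, including square and cube roots, have relative errors of the order of the unit roundoff. We treat arbitrary degree first, then cubics and quartics, and end by comparing the two stabilities. No numerical experiments are reported.

## 2 Arbitrary degree

We first perturb $p$ on purpose, and then compute the roots of the perturbed polynomial accurately. Random regularization is known from eigenvalue computations [8]. The use of univalent functions in root finding goes back to Smale [9], and Newton's method with accurate residuals is analyzed in [10].

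In this section $C$, $c_0$ and the constants in $O(\cdot)$ are absolute, with $c_0>0$ sufficiently small. We fix a target $0<\Delta\le1$.

### 2.1 Zero roots and close roots

Zero roots are removed exactly, and the linear case is trivial. We therefore assume $a_0\ne0$ and $n\ge2$.

Let $f$ have simple nonzero roots $x_j$. Let $d_j$ be the distance from $x_j$ to the set formed by $0$ and the other roots, and define
$$\operatorname{sep}(f)=\min_j\frac{d_j\,|f'(x_j)|}{\|p\|_{|x_j|}}.$$
We put $\operatorname{sep}(f)=0$ if a root is zero or multiple. The following lemma is a variant of the classical inclusion theorems for Weierstrass corrections [11].

**Lemma 1.** *Let $f$ and $g$ have the same degree, at most $n$, and the same leading coefficient. Let $f$ have simple nonzero roots $x_j$, and put $W_j=g(x_j)/f'(x_j)$.*

*(a) If $|W_j|\le d_j/(200n)$ for all $j$, the roots $y_j$ of $g$ can be numbered so that $|y_j-x_j|\le2|W_j|$.*

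*(b) If $|y_j-x_j|\le d_j/(100n)$ for all $j$, then $d_j(g)\ge d_j(f)/2$ and $\operatorname{sep}(g)\ge\operatorname{sep}(f)/2$.*

**Proof.** We have $g/f=1+\sum_iW_i/(x-x_i)$. If $W_j=0$, take $y_j=x_j$. Otherwise consider the circle $|x-x_j|=2|W_j|$. There the $j$th term has modulus $1/2$. The other terms add up to at most $1/198$, because $|x-x_i|\ge0.99d_i$. By Rouché's theorem, $g$ has one root inside. These discs are disjoint, which proves (a).

In (b), each $|y_i-y_j|$ and $|y_j|$ differs from $|x_i-x_j|$ and $|x_j|$, respectively, by a relative amount of at most $1/(50n)$. Hence $d_j(g)|g'(y_j)|\ge0.98\,d_j|f'(x_j)|$, while $\|p\|_{|y_j|}\le1.02\|p\|_{|x_j|}$. ∎

### 2.2 Preliminary perturbation

Put
$$h=\frac{\Delta}{16n},\qquad\sigma=\frac h{16}=\frac{\Delta}{256n}.$$
For $k=0,\dots,n$, draw $\alpha_k,\beta_k$ independently and uniformly from $\{1,\dots,2n\}$. Let $f_k$ be $a_k(1+h\alpha_k+\mathrm ih\beta_k)$, rounded by a fixed rule with error at most $h|a_k|/4$. Working precision suffices for this if $u\le c_0\Delta/n$. Then
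$$|f_k-a_k|\le\frac\Delta5|a_k|,\qquad\Big|\frac{a_n}{f_n}f_k-a_k\Big|\le\frac\Delta2|a_k|.\tag{1}$$
So the exact roots of $f=\sum f_kx^k$ may serve as the $\tilde x_j$ in the definition of EMS.

**Lemma 2.** *With probability at least $1/2$ we have $\operatorname{sep}(f)\ge\sigma$.*

**Proof.** Fix $k$ with $a_k\ne0$, and condition on all coefficients other than $f_k$. A multiple root of $f$ is a root of
$$xf'-kf=\sum_l(l-k)f_lx^l.$$
This polynomial is nonzero and does not involve $f_k$. Hence at most $n$ values of the $k$th coefficient produce a nonzero multiple root.

The $4n^2$ possible values of $f_k$ are at least $h|a_k|/2$ apart. At most $n$ of them are therefore closer than $h|a_k|/4$ to a bad value. The probability that this happens for some $k$ is at most $(n+1)/(4n)\le1/2$.

Suppose it happens for no $k$, and let $a_k\ne0$. For $|t|<h|a_k|/4$, the polynomial $f-tx^k$ has $n$ simple nonzero roots. Each root $x_j$ of $f$ thus extends to an analytic function $x_j(t)$ on this disc, with $x_j'(0)=x_j^k/f'(x_j)$.

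Since $t=f(x_j(t))/x_j(t)^k$, this function is injective and omits the other roots of $f$. It also omits $0$. Koebe's theorem says that the image of an injective analytic function $\psi$ on $|t|<\rho$ contains the open disc of radius $\rho|\psi'(0)|/4$ about $\psi(0)$. Therefore
$$d_j\ge\frac{h\,|a_k|\,|x_j|^k}{16\,|f'(x_j)|}.$$
Maximizing over $k$ gives the result. ∎

By (1) we have $|xf'(x)|\le n^2\|p\|_{|x|}$ for all $x$, and hence
$$\operatorname{sep}(f)\,|x_j|/n^2\le d_j\le|x_j|.\tag{2}$$

### 2.3 Calculating the roots

The algorithm has four steps. Steps 3 and 4 use a unit roundoff $v\le c_0\Delta^2/n^4$, in which the $f_k$ and $z_j$ are representable.

1. Draw $f$ as in Section 2.2.
2. Obtain approximations $z_1,\dots,z_n$ to its roots from some solver. Let $g=f_n\prod(x-z_j)$.
3. Evaluate $\operatorname{sep}(g)$ from the differences $z_i-z_j$, and $f(z_j)$ by Horner's rule. Go back to Step 1 unless the computed values satisfy
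$$\operatorname{sep}(g)\ge\frac\sigma4,\qquad|f(z_j)|\le\frac{\sigma\|p\|_{|z_j|}}{2000n}\quad\text{for all }j.$$
4. Apply $\lceil\log_2\log_2(4/\Delta)\rceil$ Newton steps for $f$ to each $z_j$, and return the results.

**The test.** The computed $\operatorname{sep}(g)$ has relative error $O(nv)$. Horner's rule gives $f(z)$ with error $O(n^2v)\|p\|_{|z|}$ and $f'(z)$ with error $O(n^3v)\|p\|_{|z|}/|z|$. So the test is certainly passed if the exact values satisfy
$$\operatorname{sep}(g)\ge\frac\sigma2,\qquad|f(z_j)|\le\frac{\sigma\|p\|_{|z_j|}}{4000n}.\tag{3}$$
Conversely, if it is passed, then $\operatorname{sep}(g)\ge\sigma/5$ and $|f(z_j)|\le\sigma\|p\|_{|z_j|}/(1000n)$. Lemma 1, with $f$ and $g$ interchanged, then shows that the roots $x_j$ of $f$ satisfy
$$\operatorname{sep}(f)\ge\sigma/10,\qquad|z_j-x_j|\le d_j/(50n).\tag{4}$$

**The Newton steps.** Assume (4), and let $e=|z-x_j|\le d_j/(50n)$. Put $w=(z-x_j)\sum_{i\ne j}(z-x_i)^{-1}$, so that $|w|\le ne/d_j$. An exact step from $z$ leaves the error
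$$\Big|(z-x_j)\frac w{1+w}\Big|\le\frac{2ne^2}{d_j}.$$
Moreover $|f(z)/f'(z)|\le2e$, and the product form of $f$ gives
$$|f'(z)|\ge\tfrac12|f'(x_j)|\ge\frac{\sigma\|p\|_{|x_j|}}{20d_j}.$$
Rounding contributes three errors to the step:

- the error in $f(z)$ contributes $O(n^2vd_j/\sigma)$;
- the relative error in $f'(z)$ is $O(n^3vd_j/(\sigma|x_j|))$, which is small, and it contributes the same order because $e\le|x_j|/n$;
- the division and subtraction contribute $O(v|x_j|)$, which is again $O(n^2vd_j/\sigma)$ by (2).

The scaled error $E=2ne/d_j$ therefore obeys
$$E_{\rm new}\le E^2+Cn^3v/\sigma\le E^2+\Delta/100.$$
It is at most $1/25$ initially, and remains so. Since $2E_{\rm new}\le\max\{(2E)^2,\Delta/25\}$, after $l$ steps we have $2E\le\max\{2^{-2^l},\Delta/25\}$. Step 4 thus ends with $|\hat x_j-x_j|\le\Delta|x_j|$. Together with (1), this is EMS.

It remains to supply solvers that achieve (3) whenever $\operatorname{sep}(f)\ge\sigma$.

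**Using a TBS solver.** If $g\approx_\varepsilon f$, then $|g(x)-f(x)|\le2n\varepsilon\|p\|_{|x|}$. Let $\varepsilon\le c_0\Delta/n^3$. Taking $x=z_j$ gives the second inequality in (3). Taking $x=x_j$ and applying Lemma 1 gives the first.

**Using subdivision.** To be independent of any assumption on a solver, we can use Weyl's subdivision method [12], with unit roundoff $v\le c_0\Delta^2/n^8$. Suppose $\operatorname{sep}(f)\ge\sigma$, and put $\delta=\sigma/(10^4n^3)$.

At most $n$ radii $r$ have the maximum in $\|f\|_r$ attained more than once. Every root has modulus within a factor $3$ of one of them, since otherwise one term of $f$ exceeds the sum of the others. These radii come from the Newton polygon and are needed only up to a constant factor. Cover the corresponding annuli by $O(n^3)$ non-overlapping dyadic squares. Choose them so that the center $z$ and half-diagonal $\rho$ satisfy $|z|/(Cn)\le\rho\le|z|/(100n)$.

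For each square, compute $t_k=f^{(k)}(z)\rho^k/k!$ by repeated Horner steps. This takes $O(n^2)$ operations, and the errors add up to at most $\mathcal E=Cn^2v\|p\|_{|z|}$. Discard the square if
$$|\hat t_0|>2\sum_{k\ge1}|\hat t_k|+3\mathcal E.$$
Otherwise split it into four, unless $\rho\le\delta|z|/(10n)$ already. A square containing a root has $|t_0|\le\sum_{k\ge1}|t_k|$ and is never discarded.

Now suppose that all roots are at distance at least $5n\rho$ from $z$. Then
$$\sum_{k\ge1}|t_k|\le(\exp(1/5)-1)|t_0|\le0.23|t_0|.$$
To bound $t_0=f(z)$ from below, use
$$\frac{z^l}{f(z)}=\sum_j\frac{x_j^l}{f'(x_j)(z-x_j)},\qquad l=\max(k-1,0),$$
together with $|a_kx_j^k/f'(x_j)|\le|x_j|/\sigma$. For $0\le k\le n$ this gives
$$\Big|\frac{a_kz^k}{f(z)}\Big|\le\frac1\sigma\sum_j\frac{\max(|z|,|x_j|)}{|z-x_j|}\le\frac n\sigma\Big(1+\frac{|z|}{5n\rho}\Big)\le\frac{|z|}{\sigma\rho}.$$
All squares have $\rho/|z|\ge\delta/(Cn)$. Hence $|t_0|\ge\sigma\delta\|p\|_{|z|}/(Cn)\ge20\mathcal E$ by the choice of $v$, and the square is discarded.

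Every retained center is thus within $5n\rho$ of a root. For each root there are $O(\log(n/\Delta))$ possible sizes and $O(n^2)$ such squares of each size. The total cost is $O(n^5\log(n/\Delta))$.

Each final center lies within $\delta|x_j|$ of some root $x_j$, and every root has such a center. By (2), $\delta|x_j|\le d_j/(10^4n)$. Dropping each center $z$ that is within $5\delta|z|$ of one already kept therefore leaves exactly one $z_j$ per root. These satisfy $|f(z_j)|\le2n^2\delta\|p\|_{|z_j|}$, and Lemma 1(b) completes the proof of (3).

If a run exceeds the operation bound or does not end with $n$ points, we return to Step 1. With Lemma 2 we have proved the following.

**Theorem 1.** *Let $p$ have degree $n\ge2$ and $a_0\ne0$. Let $0<\Delta\le1$ and $v\le c_0\Delta^2/n^4$, where $c_0>0$ is an absolute constant.*

*(a) Whatever solver is used in Step 2, any output of the algorithm is EMS with error $\Delta$. Apart from the solver, a round costs $O(n^2\log\log(4/\Delta))$ operations.*

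*(b) If the solver is TBS with error $\varepsilon\le c_0\Delta/n^3$, each round succeeds with probability at least $1/2$.*

*(c) If $v\le c_0\Delta^2/n^8$, the same probability bound holds for the subdivision solver. The expected total cost is then $O(n^5\log(n/\Delta))$ operations.*

In IEEE arithmetic, pairs of floating point numbers provide $v=O(u^2)$ at constant cost per operation [13]. Part (c) then gives $\Delta=O(n^4u)$, and part (b) gives $\Delta=O(n^3\varepsilon)$ for a working precision solver with $\varepsilon\ge u$, provided these values are at most $1$. With $O(\log n)$ further guard bits, (c) gives $\Delta=u$ in every degree. Rounding the output to working precision adds at most $u(1+\Delta)$ to the error.

## 3 Cubic and quartic polynomials

All computations in this section are in working precision. From here on, constants may depend on $n$, and $u$, $\varepsilon$, $\Delta$ lie below thresholds that depend only on $n$. We write $X\asymp Y$ if $X=O(Y)$ and $Y=O(X)$.

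For polynomials of degree at most $n$,
$$\|fg\|_r\asymp\|f\|_r\|g\|_r,\qquad\text{and hence}\qquad\|p\|_r\asymp|a_n|\prod_j\max(r,|x_j|).\tag{5}$$
The first relation follows by scaling to $r=1$ and using compactness of the unit spheres.

A *$k$-cluster* consists of $k$ roots, counted with multiplicity, in a disc $|x-z|\le\eta|z|$ with $z\ne0$. The constant $\eta\le1/100$ is fixed in Appendix A, where Lemmas 4 and 5 on clusters are proved.

### 3.1 Preliminary scaling and deflation

We remove zero roots and divide by $a_n$, which changes each coefficient by a relative amount $O(u)$. So let $p$ be monic, with roots $R=|x_1|\ge\dots\ge|x_n|>0$.

The classical formulas will provide *candidates* $z_j$ with
$$\Big\|\prod_j(x-z_j)-p\Big\|_R=O(uR^n).\tag{6}$$
By continuity of the roots, a largest candidate $z$ satisfies $|z|\asymp R$. Hence $p(z)=O(uR^n)$. We deflate it starting from the constant term, as recommended in [14]:
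$$q_{-1}=0,\qquad q_k=(q_{k-1}-a_k)/z\quad(0\le k\le n-2),\qquad q_{n-1}=1.$$

**Lemma 3.** *The computed polynomial $\hat q=\sum_{k\ge0}\hat q_kx^k$ satisfies $(x-z)\hat q\approx_{O(u)}p$.*

**Proof.** Put $w_k=|x_1\cdots x_{n-k}|$. Then $a_k=O(w_k)$ and $w_{k-1}\le Rw_k$. By (5), $w_kr^k=O(\|p\|_r)$ for all $r$. So it suffices to show that the $k$th coefficient has error $O(uw_k)$.

For $k\le n-2$, induction gives $\hat q_k=O(w_k/R)$ and $\hat q_{k-1}-z\hat q_k=a_k+O(uw_k)$. The leading coefficient is exact. Finally, $(x-z)\hat q-p$ takes the value $O(uR^n)$ at $x=z$. Its coefficient of $x^{n-1}$ is therefore $O(uR)=O(uw_{n-1})$. ∎

By (5), adjoining $z$ to TBS roots of $\hat q$ gives TBS roots of $p$.

### 3.2 Calculating the roots of a cubic

For a quadratic $x^2+bx+c$, the computed values of $-b/2\pm\sqrt{b^2/4-c}$ satisfy (6). Indeed, the square of the computed radical has error $O(uR^2)$. Deflation thus gives a TBS quadratic solver.

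For $p=x^3+ax^2+bx+c$, compute
$$s=a/3,\qquad P=b/3-s^2,\qquad Q=(sb-c)/2-s^3,$$
so that $p(y-s)=y^3+3Py-2Q$. Let $W$ be the larger in modulus of $Q\pm\sqrt{Q^2+P^3}$, let $w$ be a cube root of $W$, and let $\omega=\exp(2\pi\mathrm i/3)$. Cardano's candidates are
$$z_k=\omega^kw-\omega^{-k}P/w-s,\qquad k=0,1,2,$$
or $z_k=-s$ if $W=0$.

The computed $P$ and $Q$ have errors $O(uR^2)$ and $O(uR^3)$. Let these letters now denote the computed values, and put $M=(|Q|^2+|P|^3)^{1/2}=O(R^3)$. The computed radical $D$ satisfies $D^2=Q^2+P^3+O(uM^2)$, so
$$\max|Q\pm D|^2\ge|Q|^2+|D|^2\ge M^2/3.$$
Thus $W=0$ only if $P=Q=0$, and then (6) is clear. Otherwise the computed $w$ satisfies $|w|^3\asymp M$ and $(w^3-Q)^2=Q^2+P^3+O(uM^2)$. This means
$$w^3-P^3/w^3=2Q+O(uM).$$
The numbers $\omega^kw-\omega^{-k}P/w$ are the exact roots of $y^3+3Py-(w^3-P^3/w^3)$. Since $w$, $P/w$ and $s$ are all $O(R)$, (6) follows.

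We deflate a largest candidate and solve the remaining quadratic. The result is TBS, that is, $g=\prod(x-\hat x_j)\approx_{O(u)}p$.

The result is also EMS. If $g$ has no 2-cluster, Lemma 5 shows that its roots are relatively $O(u)$-close to those of $p$. If $g$ has a 2-cluster, Lemma 4 makes these two roots exact by an element-wise change $O(u)$ of $p$. Lemma 5 then applies to the cofactor, which has degree at most one. The same argument covers the quadratic.

### 3.3 Calculating the roots of a quartic

For $p=x^4+ax^3+bx^2+cx+d$, compute
$$s=a/4,\quad P=b-6s^2,\quad Q=c-2bs+8s^3,\quad S=d-cs+bs^2-3s^4,$$
so that $p(y-s)=y^4+Py^2+Qy+S$. Solve the resolvent
$$t^3+2Pt^2+(P^2-4S)t-Q^2=0\tag{7}$$
by the method just described, and take square roots $r_1,r_2,r_3$ of its roots. Change the sign of $r_3$ if $r_1r_2r_3$ is closer to $Q$ than to $-Q$. Euler's candidates are
$$z=\tfrac12(\pm r_1\pm r_2\pm r_3)-s,$$
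with an even number of minus signs.

If $10\min|z_j|\ge\max|z_j|$, we return the candidates. Otherwise we deflate a largest one and solve the remaining cubic.

The solution of (7) is EMS. Up to relative errors $O(u)$ in the $r_i$, Euler's formula is therefore exact for perturbed values of $P$, $Q$ and $S$. Including the errors in forming (7), the three perturbations are
$$O(u)(|b|+|a|^2),\qquad O(u)(|c|+|a|R^2),\qquad O(uR^4).$$
Now undo the shift by $a/4$. The candidates lie within $O(uR)$ of the roots of $\check p=x^4+ax^3+\check bx^2+\check cx+\check d$, where
$$\check b-b=O(u)(|b|+|a|^2),\quad\check c-c=O(u)(|c|+|a|R^2),\quad\check d-d=O(uR^4).\tag{8}$$
In particular, (6) holds.

**Case 1: the candidates are returned.** For the analysis, scale $x$ so that $R=1$. All roots then have modulus $\asymp1$, and $|d|\asymp1$. If $a=0$, (8) already proves EMS.

For $a\ne0$, the errors in $b$ and $c$ may be relatively large. We remove them by a small Möbius transformation of the roots. Put
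$$F(x)=(1+a\tau x)^4\,\check p\Big(\frac{x+a\theta}{1+a\tau x}\Big)=\sum F_kx^k.$$
For $\theta,\tau=O(u)$, the roots move by $O(u)$, and
$$F_4=1+O(u),\qquad F_3=a(1+O(u)),\qquad F_0=d(1+O(u)).$$
The other two coefficients are
$$F_2=\check b+3a^2\theta+3a\check c\,\tau+a^2H_2,\qquad F_1=\check c+2a\check b\,\theta+4a\check d\,\tau+a^2H_1.$$
Here $H_1$ and $H_2$ are polynomials in $\theta,\tau$ with bounded coefficients and no terms of degree below two.

Fix a small constant $\kappa>0$. Call $b$ *small* if $|b|<\kappa|a|^2$, and $c$ *small* if $|c|<\kappa|a|$.

- If neither is small, take $\theta=\tau=0$. By (8), the relative errors in $b$ and $c$ are $O(u)$.
- If only $b$ is small, take $\tau=0$ and solve $(F_2-b)/a^2=0$ for $\theta$. The linear coefficient is $3$.
- If only $c$ is small, take $\theta=0$ and solve $(F_1-c)/a=0$ for $\tau$. The linear coefficient is $4\check d$.
- If both are small, solve both equations. The linear part is $\begin{pmatrix}3&3\check c/a\\2\check b&4\check d\end{pmatrix}$, whose off-diagonal entries are $O(\kappa+u)$.

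In each system the constant term is $O(u)$ by (8), the linear part has a bounded inverse, and the higher terms have bounded coefficients. The contraction principle gives a solution of size $O(u)$.

A small coefficient is now reproduced exactly. If only $b$ is small, then $F_1-c=O(u)(|c|+|a|)=O(u|c|)$. If only $c$ is small, then $\check c=O(|a|)$, so $F_2-b=O(u)(|b|+|a|^2)=O(u|b|)$. Hence $F/F_4$ is the nearby polynomial required for EMS.

**Case 2: a candidate is deflated.** By Lemma 3, $g=\prod(x-\hat x_j)\approx_{O(u)}p$. Lemmas 4 and 5 give EMS as for the cubic, unless the roots of $g$ form two 2-clusters.

In that situation, scale $x$ so that the centers of the clusters are $1$ and $\zeta$, with $|\zeta|\le1$. The $\hat x_j$ and the candidates agree up to $o(1)R$ as $u\to0$, uniformly in $p$. Therefore $\min|\hat x_j|\le\frac19\max|\hat x_j|$, which gives $|\zeta|\le1/8$. Write
$$g=(x^2-\alpha x+\beta)(x^2-\alpha'\zeta x+\beta'\zeta^2).$$
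Here $\alpha,\alpha'$ are within $0.02$ of $2$, and $\beta,\beta'$ are within $0.021$ of $1$. Multiplying out yields
$$|g_3|\ge1,\qquad|g_2|\ge0.4,\qquad|g_1|\ge|\zeta|,\qquad|g_0|\ge0.9|\zeta|^2.$$
On the other hand, $\|g-p\|_1=O(u)$ and $\|g-p\|_{|\zeta|}=O(u|\zeta|^2)$. Every coefficient of $g$ thus has relative error $O(u)$, and EMS holds with $\tilde x_j=\hat x_j$.

This completes the proof of our second result.

**Theorem 2.** *There are absolute constants $C$ and $u_0>0$ such that, for $u\le u_0$, the above formulas are EMS with error $Cu$ for every complex polynomial of degree at most four. They use a bounded number of arithmetic operations, comparisons, square roots and cube roots, all in working precision.*

## 4 Comparing the two stabilities

The Newton steps of Section 2 and the special treatment of Case 1 would be unnecessary if TBS implied EMS. We now determine how much it does imply.

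**Theorem 3.** *Let $n\ge2$ and $m=\lfloor n/2\rfloor$. There are $c_0,C>0$, depending only on $n$, such that the following holds for all sufficiently small $\Delta$.*

*(a) Roots that are TBS for $p$ with error $c_0\Delta^m$ are EMS for $p$ with error $\Delta$.*

*(b) Let $a_0\ne0$, and let $f$ satisfy (1) and $\operatorname{sep}(f)\ge\sigma$. Roots that are TBS for $f$ with error $c_0\Delta^{2-1/m}$ are EMS for $p$ with error $\Delta$.*

*(c) Let $p=x^{n-2m}(x^2-1)^m$. Some approximate roots are TBS for $p$ with error $C\Delta^m$, but not EMS with error $\Delta$. For every $f$ with $|f_k-a_k|\le\Delta|a_k|$, some approximate roots are TBS for $f$ with error $C\Delta^{2-1/m}$, but not EMS for $p$ with error $\Delta$.*

**Proof.** Put $f=p$ in (a), and let $g=f_n\prod(x-\hat x_j)\approx_\varepsilon f$. If $g$ has an $(m+1)$-cluster, let $A$ be its monic factor and apply Lemma 4 to $f$. The cofactor $B$ then has degree $n-m-1\le m$. Otherwise take $A=1$, $B=g$ and $\tilde B=f$.

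In both cases $g=AB$, and $A\tilde B$ is element-wise $O(\varepsilon)$-close to $f$. Also $\tilde B\approx_{O(\varepsilon)}B$, and $B$ has no $(m+1)$-cluster. Lemma 5 now proves (a).

For (b), Lemma 1 gives $\operatorname{sep}(g)\ge\sigma/2$. Let $\beta$ be a root of $B$, and let $\delta|\beta|$ be its distance to $0$ and the other roots of $B$. Put
$$\mu=|\beta B'(\beta)|/\|B\|_{|\beta|}.$$
From $g'(\beta)=A(\beta)B'(\beta)$ and (5) we get $\Delta=O(\delta\mu)$. At most $m-1$ other roots $\beta_i$ of $B$ lie within $\eta|\beta|$ of $\beta$, so (5) also gives
$$\mu\asymp\prod_{\beta_i\ne\beta}\frac{|\beta-\beta_i|}{\max(|\beta|,|\beta_i|)}\ge\frac{\delta^{m-1}}C.$$
Combining the two bounds yields $\Delta^{m-1}=O(\mu^m)$.

Now $|\tilde B(\beta)/B'(\beta)|=O(\varepsilon|\beta|/\mu)$. This is $O(\varepsilon/\Delta)\,\delta|\beta|$, so Lemma 1(a) applies to $B$ and $\tilde B$. Their roots differ relatively by $O(\varepsilon\Delta^{-1+1/m})$, which is at most $\Delta/2$ for small $c_0$. Rescaling the leading coefficient as in (1) proves (b).

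For (c), note that every element-wise perturbation of $p$ is even or odd. Its roots are therefore symmetric under $x\mapsto-x$. By Lemma 5, $f$ has $m$ roots within $\rho=O(\Delta^{1/m})$ of $1$, and we may take $\rho=0$ if $f=p$. Let $A$ be their monic factor, write $f=AB$, and put
$$g=(A-\varepsilon)B$$
for a small $\varepsilon>0$. Since $\|A\|_r\ge|A(0)|\ge1/2$, (5) gives $g\approx_{O(\varepsilon)}f$.

Suppose the roots of $g$ are EMS for $p$ with error $\Delta$. Then they are symmetric up to $O(\Delta)$. Those near $-1$ are exactly the negatives of the roots of $A$. So the roots of $A-\varepsilon$ can be paired with those of $A$ within $O(\Delta)$. Evaluating $A-\varepsilon$ in product form at a root of $A$ gives
$$\varepsilon=O\big(\Delta(\rho+\Delta)^{m-1}\big).$$
This is $O(\Delta^m)$ if $f=p$, and $O(\Delta^{2-1/m})$ in general. Choosing $\varepsilon$ to be a sufficiently large multiple of these powers proves (c). ∎

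The first example in (c) does not depend on having zero coefficients, which [3] treats separately. Replace the zero coefficients of $p$ by $\nu>0$, and add the same terms to $g$. The TBS error does not increase. Since EMS with a fixed error is a closed condition, it still fails for small $\nu$.

Thus TBS implies EMS precisely for $n\le3$. For a quartic, a TBS error $u$ allows a mixed error of order $u^{1/2}$. No preliminary perturbation improves this guarantee beyond $u^{2/3}$.

As $n$ grows, the exponent $2-1/m$ tends to $2$. Doubled precision is therefore asymptotically necessary for a method that perturbs the coefficients and then relies only on a TBS guarantee. This is not a lower bound for all algorithms, as Theorem 2 shows for $n=4$.

## Appendix A

The first lemma is a quantitative form of Hajós's observation that a polynomial with a nonzero $k$-fold root has at least $k+1$ terms.

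**Lemma 4.** *There is $\eta\in(0,1/100]$, depending only on $n$, with the following property. Let $g\approx_\varepsilon p$ have leading coefficient $a_n$, with $\varepsilon$ sufficiently small. Let $g=AB$, where $A$ is the monic factor of a $k$-cluster. Then there is a polynomial $\tilde p=A\tilde B$ with*
$$\tilde a_n=a_n,\qquad|\tilde a_j-a_j|=O(\varepsilon)|a_j|,\qquad\tilde B\approx_{O(\varepsilon)}B.$$

**Proof.** Scale so that the cluster has center $1$ and $\|p\|_1=1$. Let $V_j\in\mathbb C^k$ represent $x^j\bmod A$ in the basis $(x-1)^l$, $0\le l<k$.

If $A=(x-1)^k$, the entries of $V_j$ are $\binom jl$. These are polynomials of degree $l$ in $j$, so any $k$ of $V_0,\dots,V_n$ are independent. By continuity we can choose $\eta$ so that all these $k\times k$ matrices have uniformly bounded inverses for every admissible $A$.

Since $A$ divides $g$, we have $\sum_ja_jV_j=O(\varepsilon)$. Solve this relation for the $k$ coefficients of largest modulus. This gives $1=O(\gamma+\varepsilon)$, where $\gamma$ is the $(k+1)$st largest modulus.

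Hence $k+1$ coefficients are bounded away from zero, and at least $k$ of them have index below $n$. Changing these $k$ by $O(\varepsilon)$ makes the sum vanish, which defines $\tilde p=A\tilde B$. Finally $A\tilde B\approx_{O(\varepsilon)}AB$, and (5) lets us cancel $A$. ∎

The second lemma is Ostrowski's perturbation argument [15] in relative form.

**Lemma 5.** *Let $B$ have degree at most $n$ and no $(m+1)$-cluster, where $m\ge1$. If $\tilde B\approx_\varepsilon B$ with $\varepsilon$ sufficiently small, their roots can be paired with relative differences $O(\varepsilon^{1/m})$.*

**Proof.** Letting $r\to0$ and $r\to\infty$ shows that $B$ and $\tilde B$ have the same number of zero roots and the same degree. Around each nonzero root $\beta_j$ of $B$, take the open disc of radius $\lambda|\beta_j|$.

Let $x\ne0$ lie outside these discs. At most $m$ roots are within $\eta|x|$ of $x$, so
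$$\frac{|\tilde B(x)-B(x)|}{|B(x)|}\le(n+1)\varepsilon\prod_j\frac{|x|+|\beta_j|}{|x-\beta_j|}\le(n+1)\varepsilon\Big(1+\frac2\lambda\Big)^m\Big(1+\frac2\eta\Big)^n.$$
This is below $1$ for $\lambda=C\varepsilon^{1/m}$ with $C$ large. By Rouché's theorem, each connected component of the union of the discs contains equally many roots of $B$ and $\tilde B$. Each component has relative diameter $O(\lambda)$. ∎

## Appendix B

The following MATLAB transcription of Section 3 is given for reference and has not been run.

```matlab
function x = emsroots(p)
% Roots of the row vector p = [a_n ... a_0], with n <= 4 and a_n ~= 0
n = numel(p)-1;
if n==0, x = []; return, end
if p(end)==0, x = [emsroots(p(1:n)); 0]; return, end
p = [1, p(2:end)/p(1)];  s = p(2)/n;
switch n
  case 1
    x = -s; return
  case 2
    z = [1;-1]*sqrt(s*s-p(3)) - s;
  case 3
    P = p(3)/3-s*s;  Q = (s*p(3)-p(4))/2-s*s*s;
    W = Q+[1;-1]*sqrt(Q*Q+P*P*P);  [~,k] = max(abs(W));  W = W(k);
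    if W==0
      z = -s;
    else
      w = W^(1/3);  w = (2*w+W/(w*w))/3;   % refine the cube root
      w = w*[2; -1+sqrt(-3); -1-sqrt(-3)]/2;  z = w-P./w-s;
    end
  case 4
    s2 = s*s;  P = p(3)-6*s2;  Q = p(4)-2*p(3)*s+8*s2*s;
    S = p(5)-p(4)*s+p(3)*s2-3*s2*s2;
    r = sqrt(emsroots([1, 2*P, P*P-4*S, -Q*Q]));
    if abs(prod(r)-Q) < abs(prod(r)+Q), r(3) = -r(3); end
    z = [1 1 1; 1 -1 -1; -1 1 -1; -1 -1 1]*r/2 - s;
    if 10*min(abs(z)) >= max(abs(z)), x = z; return, end
end
[~,k] = max(abs(z));  z = z(k);  q = ones(1,n);  t = 0;
for k = n:-1:2, t = (t-p(k+1))/z;  q(k) = t; end
x = [z; emsroots(q)];
```
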